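\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{nosep,label=(\roman*)}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\re}{Re}

\title{The Optimal Linear Rate of Momentum Methods\\ on Semialgebraic Problems}
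\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the minimization of $f+g$, where $f$ is $L$-smooth and $\mu$-strongly convex and $g$ is proper, closed, and convex.
With $\sigma=\mu/L$, the best contraction factor for the distance to the minimizer is $1-\sqrt\sigma$ in general and $\frac{1-\sqrt\sigma}{1+\sqrt\sigma}$ for quadratics.
We show that semialgebraic functions $f$ have a factor of their own, the root $\rho=1-\sqrt{2\sigma}+\mathcal O(\sigma)$ of $(1-\rho)^2=\sigma(1+\rho)$.
A new proximal momentum method attains it for every $g$, with no second derivative and no nondegeneracy condition.
The bound is global.
Its constant depends on $f$ only through $\sigma$ and an integral that measures the asymmetry of the Bregman divergence, and this integral is bounded on every o-minimal family.
The factor is optimal in two senses.
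No deterministic first order method has a better dimension free guarantee under a bound on the asymmetry, and every stationary linear method has an arbitrarily close or worse factor on a fixed piecewise quadratic function.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $f:\RR^n\to\RR$ be $L$-smooth and $\mu$-strongly convex, let $g$ be proper, closed, and convex, and write $\sigma:=\mu/L$.
The standard way to minimize $F:=f+g$ is Nesterov's constant momentum method \cite{nesterov,beck}:
\begin{align}\label{eqn:nesterov}
    y_k=x_k+\beta(x_k-x_{k-1}),\qquad
    x_{k+1}=\prox_{g/L}\left(y_k-\tfrac1L\nabla f(y_k)\right).
\end{align}
Li and Wang \cite{liwang} bound its objective gap by $\mathcal O(\overline M_\sigma(\beta)^k)$ for every $\beta\in(0,1)$, with an explicit $\overline M_\sigma(\beta)<1$.

Our starting point is an observation about their formula.
For $\beta\le1-\sigma$, the number $\overline M_\sigma(\beta)$ is the spectral radius of \eqref{eqn:nesterov} on the quadratic $\frac\mu2x^2$.
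On that quadratic the objective gap therefore decays with the \emph{square} of their factor.
The loss can be traced to one inequality.
A convex function with $\Phi(0)=0$ satisfies $\Phi(cx)\le c\,\Phi(x)$ for $c\in[0,1]$, while a quadratic form gives $c^2$ in place of $c$.
To slow a method down for all time, a function must fall short of quadratic scaling at infinitely many scales around the minimizer.

We show that a semialgebraic function cannot do this, and we determine how much a method can gain from that fact.
The answer is the middle row below, where $\rho$ is the optimal contraction factor for the distance to the minimizer.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|l|}
\hline
Class of $f$ & Equation for $\rho$ & $1-\rho$ as $\sigma\to0$ & Source\\
\hline\hline
smooth, strongly convex & $(1-\rho)^2=\sigma$ & $\sqrt\sigma$ & \cite{tmm,droritaylor}\\
semialgebraic & $(1-\rho)^2=\sigma(1+\rho)$ & $\sqrt{2\sigma}$ & this paper\\
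quadratic, with $g\equiv0$ & $(1-\rho)^2=\sigma(1+\rho)^2$ & $2\sqrt\sigma$ & \cite{polyak,nesterov}\\
\hline
\end{tabular}
\end{center}

\subsection{Notations}
The norm is Euclidean, $[t]_+:=\max(t,0)$, $\N:=\{1,2,\ldots\}$, and $\Z_+:=\N\cup\{0\}$.
The indicator function of a set $C$ is $\iota_C$.
For a proper closed convex $\Phi$, the Moreau envelope is $\env\Phi(y):=\min_x\{\Phi(x)+\frac12\norm{x-y}^2\}$, and $\prox_\Phi(y)$ is the point attaining the minimum.

\subsection{Literature reviews}
On the full class, the triple momentum method \cite{tmm} attains the factor $1-\sqrt\sigma$, and Drori and Taylor \cite{droritaylor} prove that no black-box method does better in high dimension.
Upadhyaya et al.\ \cite{proxtmm} attain the same factor for composite objectives.
For \eqref{eqn:nesterov} with $g\equiv0$ and the usual $\beta$, Pokutta and Stellato \cite{pokutta} show that the exact factor is $1-\frac23\sqrt\sigma+o(\sqrt\sigma)$.
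Their worst cases are self-similar spirals.
Pasechnyuk-Vilensky and Tak\'a\v c \cite{pvt} extend this description to general stationary methods.

Faster rates are known when the iteration can be linearized at the solution.
Liang et al.\ \cite{liang} linearize inertial proximal methods when $f$ is locally $C^2$, $g$ is partly smooth, and the solution is nondegenerate.
The work closest to ours is that of Van Scoy and Lessard \cite{c2m}.
For $g\equiv0$ and $f\in C^2$, their globally convergent method has an asymptotic factor that is smaller than our $\rho$ and has the same leading term $1-\sqrt{2\sigma}$.
That rate concerns one function at a time.
It cannot hold uniformly over $C^2$, because smoothing preserves worst case performance at every finite horizon \cite[Remark 2.4]{pvt}.
Our bound is global and uniform, it allows every $g$, and it allows $\nabla f$ to be nondifferentiable at the solution.

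The scaling inequality $\Phi(cx)\le c^2\Phi(x)$ is a case of the flatness condition that Aujol et al.\ \cite{adr}, following Su et al.\ \cite{su}, use to obtain polynomial rates under vanishing damping.
The effect of the degree of homogeneity on the heavy ball flow is also noted in \cite[Section 3.1]{pvt}.
We do not assume flatness.
We bound its total failure over all scales.

\subsection{Our contributions}
\begin{enumerate}
    \item We give a proximal momentum method with factor $\rho$ and an explicit, dimension free constant (Theorem \ref{thm:main}).
    The constant is uniform over all semialgebraic $f$ of given dimension and complexity, all $g$, and all starting points (Corollary \ref{cor:definable}).
    \item We prove that $\rho$ is the exact minimax factor, among all deterministic first order methods, for functions of bounded asymmetry (Theorem \ref{thm:blackbox}).
    The hard functions are semialgebraic.
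    \item We prove that no stationary linear method, whatever its memory, has a factor below $\rho$ on all piecewise quadratic functions, even if the constant may depend on the function (Theorem \ref{thm:stationary}).
\end{enumerate}
As a further application, we show that the factor of \cite{liwang} can be squared, uniformly over every semialgebraic family (Theorem \ref{thm:nesterov}).

\medskip\noindent
\textbf{Organization.}
Section \ref{sec:prelim} fixes the setting and defines the asymmetry.
Section \ref{sec:aux} bounds it and shows how it enters a Lyapunov argument.
Section \ref{sec:main} proves the upper bounds and Section \ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}
\subsection{Assumptions and the Bregman asymmetry}
\begin{assumption}[Standing assumptions]\label{ass:global}
Let $0<\mu<L$.
The function $f:\RR^n\to\RR$ is $\mu$-strongly convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz.
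The function $g:\RR^n\to\RR\cup\{+\infty\}$ is proper, closed, and convex.
The minimizer of $F=f+g$ is $\bar x$.
\end{assumption}
We use the following constants throughout:
\begin{align}\label{eqn:constants}
    \sigma:=\frac\mu L,\qquad r:=1-\sigma,\qquad
    \rho:=\frac{2+\sigma-\sqrt{\sigma^2+8\sigma}}2,\qquad K:=\frac{1+\rho}{1-\rho}.
\end{align}
The number $\rho$ is the only root of $(1-\rho)^2=\sigma(1+\rho)$ in $(0,1)$.
This equation gives
\begin{align}\label{eqn:identities}
    \sigma K=1-\rho,\qquad r=\frac{\rho(3-\rho)}{1+\rho}.
\end{align}

\begin{definition}[Bregman asymmetry]\label{def:asym}
Let $h:\RR^n\to\RR$ be $C^1$ and let $D_h(x,y):=h(x)-h(y)-\ip{\nabla h(y)}{x-y}$.
The asymmetry profile and the asymmetry of $h$ at a base point $\bar x$ are
\begin{align*}
    \delta_h(t):=\frac1{t^2}\max_{\norm{x-\bar x}\le t}\big(D_h(x,\bar x)-D_h(\bar x,x)\big)\ge0,
    \qquad
    \cA_h:=\int_0^\infty\delta_h(t)\,\frac{dt}t.
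\end{align*}
\end{definition}
Both quantities are subadditive in $h$, and adding a quadratic function to $h$ does not change them.
We call a proper closed convex function \emph{centered} if it attains the minimum value $0$ at the origin.
For a centered $C^1$ function we take the origin as the base point, and then
\begin{align}\label{eqn:euler}
    D_h(x,0)-D_h(0,x)=2h(x)-\ip{\nabla h(x)}x.
\end{align}
If such a function satisfies $h(cx)\le c^2h(x)$ for all $x$ and $c\in[0,1]$, then differentiating at $c=1$ gives $\cA_h=0$.

\subsection{Moreau envelopes and normalization}
\begin{fact}[{Moreau envelopes \cite[Chapters 12 and 18]{bc}}]\label{fact:moreau}
A function $h$ is convex and $1$-smooth if and only if $h=\env\varphi$ for a proper closed convex $\varphi$.
In that case $v=\nabla h(y)$ if and only if $v\in\partial\varphi(y-v)$, and $h$ is centered if and only if $\varphi$ is.
\end{fact}
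\begin{fact}[{The proximal gradient inequality \cite[Theorem 10.16]{beck}}]\label{fact:pg}
Let $h$ be convex and $1$-smooth, $\Phi=h+g$, and $x^+=\prox_g(y-\nabla h(y))$.
Then $\Phi(z)\ge\Phi(x^+)+\frac12\norm{z-x^+}^2-\frac12\norm{z-y}^2$ for all $z$.
\end{fact}
The \emph{normalized problem} replaces $f$ and $g$ by the centered functions
\begin{align*}
    f_0(x):=\tfrac1LD_f(\bar x+x,\bar x),\qquad
    g_0(x):=\tfrac1L\big(g(\bar x+x)-g(\bar x)+\ip{\nabla f(\bar x)}x\big).
\end{align*}
By Fact \ref{fact:moreau} there is a centered $\varphi$ such that
\begin{align}\label{eqn:normalized}
    f_0=\tfrac\sigma2\norm\cdot^2+rh,\qquad h=\env\varphi,\qquad \delta_h=\frac{\delta_f}{L-\mu}.
\end{align}

\subsection{Definable families}
Fix an o-minimal structure on the real field \cite{vddm}.
Examples are the semialgebraic sets and the larger structure generated by the exponential function.
A family of functions on $\RR^n$ is \emph{definable} if their epigraphs are the fibers of one definable set.
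Sums, derivatives, and partial minimization preserve definability.

A semialgebraic function has \emph{complexity at most $d$} if its epigraph is a Boolean combination of at most $d$ polynomial inequalities of degree at most $d$.
For fixed $n,d,\mu,L$, those that are $L$-smooth and $\mu$-strongly convex form one definable family.
No bound on the coefficients is imposed.

\begin{fact}[{Definable choice and uniform monotonicity \cite[Section 4]{vddm}}]\label{fact:omin}
A definable set-valued map with nonempty values has a definable selection.
If $G:P\times(0,\infty)\to\RR^m$ is definable, then there is $J\in\N$ with the following property.
For each $p\in P$, removing finitely many points splits $(0,\infty)$ into at most $J$ open intervals on which every coordinate of $G(p,\cdot)$ is $C^1$ and monotone.
\end{fact}

\section{Auxiliary Results}\label{sec:aux}
\subsection{Uniform bounds on the asymmetry}
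The proof below follows a definable curve of worst points.
We borrow this device from the study of gradient trajectories \cite{kurdyka,dacunto}.
\begin{proposition}[Definable families have bounded asymmetry]\label{prop:definable}
Let $(h_p)_{p\in P}$ be a definable family of centered $1$-smooth functions on $\RR^n$.
Then $\sup_{p\in P}\cA_{h_p}<\infty$.
\end{proposition}
\begin{proof}
By \eqref{eqn:euler} and Fact \ref{fact:omin} there is a definable $w=w(p,t)$ with $\norm w\le1$ and
\[
    t^2\delta_{h_p}(t)=2h_p(tw)-\ip{\nabla h_p(tw)}{tw}.
\]
Put $G(p,t):=t^{-2}h_p(tw)\in[0,\frac12]$ and apply Fact \ref{fact:omin} to $(G,w)$.
On each of the at most $J$ intervals, differentiation in $t$ gives
\[
    G'=-\frac{\delta_{h_p}(t)}t+\Big\langle\frac{\nabla h_p(tw)}t,w'\Big\rangle.
\]
Since $\norm{\nabla h_p(tw)}\le t$, we obtain $\delta_{h_p}(t)/t\le|G'|+\sum_i|w_i'|$.
The functions $G$ and $w_i$ are monotone on each interval, so integration yields $\cA_{h_p}\le J(\frac12+2n)$.
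\end{proof}

For regression and classification losses the bound is explicit.
\begin{proposition}[Sums of scalar losses]\label{prop:ridge}
Let $f(x)=Q(x)+\sum_i\ell(\ip{a_i}x-b_i)$, where $Q$ is quadratic, $\ell'$ is Lipschitz, and $\ell''$ has total variation $V$.
Then $\cA_f\le\frac V2\sum_i\norm{a_i}^2$ at every base point.
\end{proposition}
\begin{proof}
By subadditivity and scaling it suffices to show $\cA_\ell\le V/2$, and by translation we may take the base point $0$.
For $x>0$, integration by parts gives
\[
    D_\ell(x,0)-D_\ell(0,x)=\int_0^x(x-2s)\ell''(s)\,ds=-\int_0^xs(x-s)\,d\ell''(s).
\]
The case $x<0$ is symmetric, so $\delta_\ell(t)\le t^{-2}\int_{|s|<t}|s|(t-|s|)\,|d\ell''|(s)$.
The claim follows from Fubini's theorem and $\int_s^\infty s(t-s)t^{-3}\,dt=\frac12$ for $s>0$.
\end{proof}
The Huber loss has $V=2$, the squared hinge loss $\frac12[\cdot]_+^2$ has $V=1$, and the logistic loss has $V=\frac12$.

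\subsection{An abstract Lyapunov inequality}
The first lemma improves the coefficient $c$ given by convexity to $c^2$.
The price is the asymmetry in one window of scales.
\begin{lemma}[Scaling inequality]\label{lemma:scaling}
Let $\Phi$ be centered, $h=\env\Phi$, and let $\ell\le\Phi$ be an affine function with gradient $v$.
Let $c\in(0,1)$, $x\in\RR^n$, and let $R>0$ satisfy $R\ge\norm{cx+v}$.
Then
\[
    \ell(cx)\le c\,\Phi(x)
    \qquad\text{and}\qquad
    \ell(cx)\le c^2\Phi(x)+R^2\int_R^{R/c}\delta_h(t)\,\frac{dt}t.
\]
\end{lemma}
\begin{proof}
The first inequality follows from $\ell(cx)\le\Phi(cx)$ and convexity.
For the second, put $y:=cx+v$.
The definition of the envelope gives
\[
    h(y)\ge\env\ell(y)=\ell(cx)+\tfrac12\norm v^2,\qquad
    c^2h(y/c)\le c^2\Phi(x)+\tfrac12\norm v^2.
\]
Hence $\ell(cx)-c^2\Phi(x)\le h(y)-c^2h(y/c)$.
By \eqref{eqn:euler} and $\norm{sy}\le sR$,
\[
    -\frac d{ds}\frac{h(sy)}{s^2}=\frac{2h(sy)-\ip{\nabla h(sy)}{sy}}{s^3}\le\frac{R^2\delta_h(sR)}s.
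\]
Integrating over $s\in[1,1/c]$ completes the proof.
\end{proof}

A linearly convergent method spends a bounded number of iterations in each window.
The second lemma uses this to sum the errors.
\begin{lemma}[Squaring the contraction factor]\label{lemma:squaring}
Let $0<c\le q<1$ and let $h$ be centered and $1$-smooth.
Suppose that nonnegative sequences $(s_k)_{k\in\Z_+}$ and $(d_k)_{k\in\Z_+}$ satisfy the following for all $k\in\N$.
\begin{enumerate}[label=(\alph*)]
    \item $s_k^2\le qs_{k-1}^2$.
    \item $d_k\le qd_{k-1}+s_{k-1}$.
    \item $s_k^2\le q^2s_{k-1}^2+4R^2\int_R^{R/c}\delta_h(t)\frac{dt}t$ for all positive $R\ge qd_{k-1}+2s_{k-1}$.
\end{enumerate}
Let $\varepsilon\in(0,\sqrt q-q]$, $m:=\lceil2\log c/\log q\rceil$, and $W_k:=\max(s_k,\varepsilon d_k)$.
Then
\[
    W_k\le\exp(8m\cA_h/\varepsilon^2)\,(q+\varepsilon)^k\,W_0
\]
whenever $\cA_h<\infty$.
If $\delta_h(t)\to0$ as $t\downarrow0$, then $\limsup_ks_k^{1/k}\le q$.
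\end{lemma}
\begin{proof}
Put $\tau:=q+\varepsilon\le\sqrt q$.
By (b) we have $\varepsilon d_k\le\tau W_{k-1}$.
Together with (a) this gives $W_k\le\sqrt q\,W_{k-1}$, so it suffices to consider indices with $W_{k-1}>0$.
Define
\[
    R_k:=\frac{2\tau W_{k-1}}\varepsilon\ge qd_{k-1}+2s_{k-1},\qquad
    \alpha_k:=\int_{R_k}^{R_k/c}\delta_h(t)\,\frac{dt}t.
\]
By (c), $s_k^2\le\tau^2W_{k-1}^2(1+16\alpha_k/\varepsilon^2)$.
Therefore
\begin{align}\label{eqn:product}
    W_k\le\tau\exp(8\alpha_k/\varepsilon^2)\,W_{k-1}.
\end{align}
For $j\ge k+m$ we have $R_j\le q^{m/2}R_k\le cR_k$.
Each $t>0$ thus lies in at most $m$ of the intervals $[R_k,R_k/c)$, and $\sum_k\alpha_k\le m\cA_h$.
Multiplying the inequalities \eqref{eqn:product} proves the first claim.
If $\delta_h(t)\to0$, then $\alpha_k\to0$, and \eqref{eqn:product} gives $\limsup_ks_k^{1/k}\le q+\varepsilon$ for every small $\varepsilon$.
\end{proof}

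\section{Main Results}\label{sec:main}
We apply Lemma \ref{lemma:squaring} first to a new method and then to \eqref{eqn:nesterov}.

\subsection{A proximal momentum algorithm with factor $\rho$}
Like the proximal triple momentum method \cite{proxtmm}, the algorithm below applies the proximal operator after a long gradient step.
Its parameters are different, and its proximal step is overrelaxed.
Each iteration uses one gradient and one proximal evaluation.
\begin{definition}[The proximal momentum algorithm]\label{def:algorithm}
With the constants \eqref{eqn:constants}, let $\eta:=\frac{2(1-\rho)}{3-\rho}$ and $\gamma:=\frac{(2-\rho)K}{2L}$.
Given $\hat x\in\RR^n$, set $x_0:=\hat x-\frac1L\nabla f(\hat x)$ and $z_0:=\hat x+\frac K{2L}\nabla f(\hat x)$.
For all $k\in\Z_+$ compute
\begin{align*}
    y_k&=(1-\eta)x_k+\eta z_k,\\
    x_{k+1}&=y_k-\tfrac1L\nabla f(y_k),\\
    w_k&=\rho z_k+(1-\rho)y_k-\tfrac KL\nabla f(y_k),\\
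    p_k&=\prox_{\gamma g}(w_k),\\
    z_{k+1}&=w_k+\tfrac{3-\rho}{2-\rho}(p_k-w_k).
\end{align*}
\end{definition}
By \eqref{eqn:identities} the parameters satisfy
\begin{align}\label{eqn:eta}
    \eta K=2(1-\eta),\qquad(1-\eta)r=\rho,\qquad\eta Kr=2\rho.
\end{align}
In particular $y_0=\hat x$, so $p_k$ is computed from $k+1$ gradients.

\begin{theorem}[Linear convergence with factor $\rho$]\label{thm:main}
Let Assumption \ref{ass:global} hold and let $(p_k)_{k\in\Z_+}$ be given by Definition \ref{def:algorithm}.
There are numbers $B_k\ge0$ such that
\[
    \norm{p_k-\bar x}\le B_k,\qquad F(p_k)-F(\bar x)\le\tfrac L2B_k^2,
\]
and the following statements hold.
\begin{enumerate}
    \item For all $k\in\Z_+$, $B_k\le\sigma^{-1/2}\rho^{k/2}\norm{\hat x-\bar x}$.
    \item If $\cA_f<\infty$, then for all $k\in\Z_+$ and $\varepsilon\in(0,\sqrt\rho-\rho]$,
    \[
        B_k\le\frac1{\sqrt\sigma}\exp\left(\frac{16\cA_f}{(L-\mu)\varepsilon^2}\right)(\rho+\varepsilon)^k\norm{\hat x-\bar x}.
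    \]
    In particular $B_k\le\sigma^{-1/2}\rho^k\norm{\hat x-\bar x}$ when $\cA_f=0$.
    \item If $\delta_f(t)\to0$ as $t\downarrow0$, then $\limsup_kB_k^{1/k}\le\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Normalization.}
Put $b:=\nabla f(\bar x)/L$.
Substitution shows that
\[
    y_k-\bar x,\quad x_k-\bar x+b,\quad z_k-\bar x-\tfrac K2b,\quad w_k-\bar x+\gamma Lb,\quad p_k-\bar x
\]
are the iterates for $(f_0,g_0)$ started at $\hat x-\bar x$.
This uses $\eta K=2(1-\eta)$, $K-\rho K/2=\gamma L$, and $\gamma L/(2-\rho)=K/2$.
We may therefore assume that $L=1$, $\bar x=0$, $g$ is centered, and $f$ has the form \eqref{eqn:normalized}.

Set $B_k:=\norm{w_k}$.
The map $\prox_{\gamma g}$ is firmly nonexpansive and fixes $0$, and $\frac{3-\rho}{2-\rho}\in(0,2)$.
Hence $\norm{p_k}\le B_k$ and $\norm{z_{k+1}}\le B_k$.
Since $\gamma\ge1$ and $0\le\gamma g(p_k)\le\ip{w_k-p_k}{p_k}$, we also have
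\[
    F(p_k)\le\tfrac12\norm{p_k}^2+\ip{w_k-p_k}{p_k}\le\tfrac12B_k^2.
\]

\emph{The Lyapunov function.}
Define
\[
    v_k:=\nabla h(y_k),\qquad u_k:=y_k-v_k,\qquad u_{-1}:=u_0,\qquad\xi_k:=\eta z_k.
\]
Since $\nabla f(y_k)=\sigma y_k+rv_k$, we have $x_k=ru_{k-1}$ for all $k\in\Z_+$.
By \eqref{eqn:identities} and \eqref{eqn:eta} it follows that
\begin{align}\label{eqn:reduced}
    \xi_k-v_k=u_k-\rho u_{k-1},\qquad
    \eta w_k=\rho(\xi_k-2v_k),\qquad
    \norm{\xi_{k+1}}\le\rho\norm{\xi_k-2v_k}.
\end{align}
By Fact \ref{fact:moreau}, $\ell_k(x):=\varphi(u_k)+\ip{v_k}{x-u_k}$ is an affine minorant of $\varphi$.
Put $d_k:=\norm{u_k}$ and define $s_k\ge0$ by
\begin{align}\label{eqn:lyapunov}
\begin{split}
    s_k^2&:=\norm{\xi_k-2v_k}^2+4\varphi(u_k)\\
    &=\norm{\xi_k}^2-4\ip{v_k}{\xi_k-v_k}+4\varphi(u_k)
    \underset{(1)}=\norm{\xi_k}^2+4\ell_k(\rho u_{k-1}).
\end{split}
\end{align}
At (1) we used the first relation in \eqref{eqn:reduced}.
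The third relation then gives, for all $k\in\N$,
\begin{align}\label{eqn:onestep}
    s_k^2\le\rho^2\norm{\xi_{k-1}-2v_{k-1}}^2+4\ell_k(\rho u_{k-1}).
\end{align}

We verify the hypotheses of Lemma \ref{lemma:squaring} with $c=q=\rho$, so that $m=2$.
Hypothesis (a) follows from \eqref{eqn:onestep} and the first inequality of Lemma \ref{lemma:scaling}.
Both $\xi_k$ and $\xi_k-2v_k$ therefore have norm at most $s_{k-1}$.
Taking their half sum and half difference gives
\[
    \norm{u_k-\rho u_{k-1}}\le s_{k-1},\qquad\norm{v_k}\le s_{k-1}.
\]
The first bound gives (b).
The second gives $\norm{\rho u_{k-1}+v_k}\le\rho d_{k-1}+s_{k-1}$, so (c) follows from \eqref{eqn:onestep} and the second inequality of Lemma \ref{lemma:scaling}.

\emph{The constants.}
We have $\norm{\xi_0}=(1-\eta)\norm{\nabla f(\hat x)}\le\norm{\hat x}$ and
\[
    4\ell_0(\rho u_0)\le4\varphi(u_0)\le4\ip{v_0}{u_0}\le\norm{u_0+v_0}^2=\norm{\hat x}^2.
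\]
Thus $s_0\le\sqrt2\norm{\hat x}$ by \eqref{eqn:lyapunov}, and $d_0=\norm{\prox_\varphi(\hat x)}\le\norm{\hat x}$.
Hence $W_0\le\sqrt2\norm{\hat x}$.
Finally, \eqref{eqn:reduced} and $\sigma K^2=1+\rho\le2$ give
\[
    B_k\le\frac\rho\eta s_k=\frac{Kr}2s_k\le\frac{s_k}{\sqrt{2\sigma}}.
\]
Statement (i) now follows from (a), and statements (ii) and (iii) follow from Lemma \ref{lemma:squaring}.
\end{proof}

\begin{corollary}[A uniform rate on definable families]\label{cor:definable}
Fix $0<\mu<L$ and a definable family $\mathcal F$ of $L$-smooth, $\mu$-strongly convex functions on $\RR^n$, for example all semialgebraic ones of complexity at most $d$.
For every $\varepsilon>0$ there is $C<\infty$ such that
\[
    \norm{p_k-\bar x}\le C(\rho+\varepsilon)^k\norm{\hat x-\bar x},\qquad
    F(p_k)-F(\bar x)\le\tfrac L2C^2(\rho+\varepsilon)^{2k}\norm{\hat x-\bar x}^2
\]
for all $f\in\mathcal F$, all proper closed convex $g$, all $\hat x\in\RR^n$, and all $k\in\Z_+$.
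\end{corollary}
\begin{proof}
The functions $h$ in \eqref{eqn:normalized}, indexed by $(f,\bar x)\in\mathcal F\times\RR^n$, form a definable family.
Apply Proposition \ref{prop:definable} and Theorem \ref{thm:main}(ii).
\end{proof}
\begin{remark}
The function $g$ need not be definable, and the algorithm does not use $\cA_f$.
Taking $\varepsilon$ of order $k^{-1/3}$ in Theorem \ref{thm:main}(ii) gives the bound $\rho^k\exp(\mathcal O(k^{2/3}))\norm{\hat x-\bar x}$.
There is no conflict with the lower bound of \cite{droritaylor}, whose hard functions have a dimension that grows with the number of iterations.
\end{remark}

\subsection{The constant momentum algorithm}
For $\beta\in(0,1)$, let $q_\beta$ be the largest modulus of a root of
\begin{align}\label{eqn:charpoly}
    z^2-r(1+\beta)z+r\beta.
\end{align}
The roots have a positive sum and a product in $(0,1)$, and the polynomial equals $\sigma>0$ at $z=1$.
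Hence both roots have positive real part and $q_\beta<1$.
Solving \eqref{eqn:charpoly} shows that $q_\beta$ equals the factor $\overline M_\sigma(\beta)$ of \cite{liwang} for $\beta\le1-\sigma$, and is smaller for $\beta>1-\sigma$.

\begin{theorem}[The uniform rate for all $\beta$]\label{thm:nesterov}
Fix $0<\mu<L$, $\beta\in(0,1)$, $\varepsilon>0$, and a definable family of pairs $(f,g)$ satisfying Assumption \ref{ass:global}.
There is $C<\infty$ such that, for every pair in the family and every $\hat x$, the iterates of \eqref{eqn:nesterov} with $x_{-1}=x_0=\prox_{g/L}(\hat x-\frac1L\nabla f(\hat x))$ satisfy
\[
    F(x_k)-F(\bar x)\le C(q_\beta+\varepsilon)^{2k}\norm{\hat x-\bar x}^2\qquad(k\in\Z_+).
\]
The number $q_\beta$ cannot be decreased if the family contains $(\frac\mu2\norm\cdot^2,0)$.
\end{theorem}
\begin{proof}
Pass to the normalized problem and put $\tilde h:=r^2h(\cdot/r)$ and $\Phi:=\tilde h+g$.
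Then $\tilde h$ is centered and $1$-smooth, and $x_{k+1}=\prox_g(ry_k-\nabla\tilde h(ry_k))$.
By Fact \ref{fact:pg},
\[
    \ell_k(x):=\Phi(x_{k+1})+\tfrac12\norm{x-x_{k+1}}^2-\tfrac12\norm{x-ry_k}^2
\]
is an affine minorant of $\Phi$ with gradient $ry_k-x_{k+1}$.

Let $\zeta,\zeta'$ be the roots of \eqref{eqn:charpoly}, with $|\zeta|\le|\zeta'|=q_\beta$, and put $c:=\re\zeta\in(0,q_\beta]$.
In $\CC^n$ we have $ry_k-\zeta x_k=\zeta'(x_k-\zeta x_{k-1})$.
Define $d_k:=\norm{x_k}$ and $s_k^2:=2\Phi(x_k)+\norm{x_k-\zeta x_{k-1}}^2$.
The vectors $x_{k+1}-\zeta x_k$ and $ry_k-\zeta x_k$ have the same imaginary part, so
\[
    s_{k+1}^2=2\ell_k(cx_k)+\norm{ry_k-\zeta x_k}^2=2\ell_k(cx_k)+q_\beta^2\norm{x_k-\zeta x_{k-1}}^2.
\]
The first inequality of Lemma \ref{lemma:scaling} gives $s_{k+1}^2\le q_\beta s_k^2$.
It follows that $d_{k+1}\le q_\beta d_k+s_k$ and $\norm{ry_k-x_{k+1}}\le2s_k$.
With the second inequality of Lemma \ref{lemma:scaling}, this verifies (a)--(c) of Lemma \ref{lemma:squaring} for $q=q_\beta$ and the function $\env\Phi$.

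These envelopes form a definable family, so Proposition \ref{prop:definable} bounds their asymmetry.
Fact \ref{fact:pg} at $z=0$ gives $2\Phi(x_0)+\norm{x_0}^2\le\norm{\hat x}^2$, and hence $\max(s_0,d_0)\le2\norm{\hat x}$.
Since $F(x_k)\le\frac12(d_k^2+s_k^2)$, Lemma \ref{lemma:squaring} proves the upper bound.

On the quadratic pair, $x_k-\zeta x_{k-1}=(\zeta')^k(1-\zeta)r\hat x$.
This proves the last statement.
\end{proof}
The smallest value of $q_\beta$ is $1-\sqrt\sigma$, attained at $\beta=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}$.
It is larger than $\rho$, so no choice of $\beta$ matches Definition \ref{def:algorithm}.

\section{Optimality of Our Convergence Results}\label{sec:lower}
In this section $g\equiv0$, and we scale the objective so that $L=1$ and $\mu=\sigma$.

\subsection{Arbitrary first order methods}
We construct a function of zero asymmetry whose gradient reveals one coordinate per query.
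Such chain constructions go back to \cite{ny}, and our vectors $V_j$ are modeled on the data in \cite{droritaylor}.
A maximum of affine functions would grow too slowly to have zero asymmetry.
We therefore continue each affine piece quadratically, and we add a box constraint that cancels the effect of this change on the hidden coordinates.

Fix $N\in\N$ and let $e_0,\ldots,e_N$ be the standard basis of $\RR^{N+1}$.
Define $a\in\RR^{N+1}$ by
\[
    a_i:=K\rho^i\quad(i<N),\qquad a_N:=\frac{K\rho^N}{\sqrt{1-\rho^2}}.
\]
Then $\sum_{i\ge j}a_i^2=K^2\rho^{2j}/(1-\rho^2)$ for all $j\le N$, and in particular $a_N=\rho^N\norm a$.
For $0\le j<N$ put
\[
    V_j:=\rho^je_j-\sigma\sum_{i\ge j}a_ie_i,\qquad
    b_j:=\frac{\rho^{2j+2}}{1-\rho},\qquad
    t_j(x):=\frac{\ip{V_j}x}{b_j}.
\]
Using $\sigma K=1-\rho$ we find
\begin{align}\label{eqn:chain}
    \ip{V_j}{e_j}=\rho^{j+1},\qquad
    \ip{V_j}a=\rho^{2j}\Big(K-\frac1{1-\rho}\Big)=\frac{b_j}\rho.
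\end{align}
Let $\omega(t):=t-\frac12$ for $t\le1$ and $\omega(t):=\frac12t^2$ for $t\ge1$.
This function is convex, with $\omega'(t)=\max(1,t)$.
With $C:=\{x:x_i\le a_i\text{ for all }i\}$, define
\begin{align}\label{eqn:hard}
    \psi(x):=\Big[\max_{0\le j<N}b_j\omega(t_j(x))\Big]_++\iota_C(x),\qquad
    f_N(y):=\frac\sigma2\norm y^2+\frac1r\env\psi(ry).
\end{align}

\begin{lemma}[A chain function of zero asymmetry]\label{lemma:chain}
The function $f_N$ is centered, semialgebraic, $\sigma$-strongly convex, and $1$-smooth, and $\cA_{f_N}=0$.
If $0\le k<N$ and $y_i=a_i$ for all $i\ge k$, then $\nabla f_N(y)\in\operatorname{span}\{e_0,\ldots,e_k\}$.
\end{lemma}
\begin{proof}
The function $\psi$ is centered and semialgebraic, which gives the first four properties.
The function $[\omega(t)]_+$ vanishes for $t\le\frac12$, and $[\omega(t)]_+/t^2$ is nondecreasing for $t>0$.
Also $cC\subseteq C$ for $c\in[0,1]$.
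Hence $\psi(cx)\le c^2\psi(x)$ for $c\in(0,1]$.
This inequality passes to $\env\psi$ and to $f_N$, so $\cA_{f_N}=0$.

Since $\nabla f_N(y)=y-\prox_\psi(ry)$, it remains to show that $\prox_\psi(ry)$ agrees with $a$ in all coordinates $i>k$.
Consider the truncated function and its proximal point
\[
    \psi_k:=\max_{j\le k}b_j\omega(t_j(\cdot))+\iota_C\le\psi,\qquad x:=\prox_{\psi_k}(ry).
\]
The optimality condition reads $ry-x=\sum_{j\le k}\lambda_jV_j+\nu$.
Here $\nu\ge0$, $\nu_i=0$ whenever $x_i<a_i$, and $\lambda_j=\theta_j\max(1,t_j(x))$ for a probability vector $\theta$.
In particular $\Lambda:=\sum_j\lambda_j\ge1$.
For $i\ge k$ the $i$th coordinate of this condition is
\begin{align}\label{eqn:kkt}
    a_i-x_i=-(\Lambda-1)\sigma a_i+\nu_i+
    \begin{cases}\lambda_k\rho^k,&i=k,\\0,&i>k.\end{cases}
\end{align}
If $x_i<a_i$ for some $i>k$, then the left side is positive and the right side is not.
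Therefore $x_i=a_i$ for all $i>k$.

By \eqref{eqn:chain} we now have $b_kt_k(x)=b_k/\rho-\rho^{k+1}(a_k-x_k)$.
Thus $t_k(x)<1$ is equivalent to $a_k-x_k>\rho^k$.
In that case $\nu_k=0$ and $\lambda_k=\theta_k\le1$, which contradicts \eqref{eqn:kkt}.
Hence $t_k(x)\ge1$ and $\psi_k(x)\ge b_k/2>0$.

For $k<j<N$, \eqref{eqn:chain} gives $t_j(x)=1/\rho$, so $b_j\omega(t_j(x))=b_j/(2\rho^2)\le b_k/2$.
Therefore $\psi(x)=\psi_k(x)$.
Since $\psi\ge\psi_k$, we conclude that $x=\prox_\psi(ry)$.
\end{proof}

A \emph{deterministic first order method} chooses each query, and its output, as an arbitrary function of $\hat x$ and of the values and gradients observed so far.
\begin{theorem}[The black-box lower bound]\label{thm:blackbox}
Let $N\in\N$, $n\ge2N+2$, and $\hat x\in\RR^n$.
For every deterministic first order method making $N$ queries, there is a semialgebraic, $\sigma$-strongly convex, $1$-smooth $f$ on $\RR^n$ with minimizer $\bar x\ne\hat x$ and $\cA_f=0$ on which the output $y_N$ satisfies
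\[
    \norm{y_N-\bar x}\ge\rho^N\norm{\hat x-\bar x}.
\]
\end{theorem}
\begin{proof}
We use the resisting oracle of \cite{ny}.
Assume $\hat x=0$.
For a matrix $U$ with orthonormal columns $u_0,\ldots,u_N\in\RR^n$, let
\[
    f(y):=f_N(a+U^\top y)+\tfrac\sigma2\norm{y-UU^\top y}^2.
\]
This function has the stated properties, with $\bar x=-Ua$.
Let $y_0,\ldots,y_{N-1}$ be the queries.
Once $y_k$ is chosen, select a unit vector $u_k$ orthogonal to $y_0,\ldots,y_k$ and $u_0,\ldots,u_{k-1}$.
This is possible for every $k\le N$ because $n\ge2N+2$.

The coordinates $i\ge k$ of $U^\top y_k$ then vanish.
By Lemma \ref{lemma:chain}, for $k<N$ both $f(y_k)$ and $\nabla f(y_k)$ are determined by $y_k$ and $u_0,\ldots,u_k$.
The construction is therefore consistent.
Finally, $\norm{y_N-\bar x}\ge\ip{u_N}{y_N+Ua}=a_N=\rho^N\norm{\bar x}$.
\end{proof}
Together with Theorem \ref{thm:main}, this places the dimension free minimax value of $\norm{y_N-\bar x}/\norm{\hat x-\bar x}$ on the class $\cA_f=0$ between $\rho^N$ and $\sigma^{-1/2}\rho^{N-1}$.
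For every finite $A\ge0$, the $N$th root of the minimax value on the class $\cA_f\le A$ tends to $\rho$.
Both statements remain true when the class is restricted to its semialgebraic members.

\subsection{Stationary methods on a fixed function}
The function in Theorem \ref{thm:blackbox} changes with $N$.
Against a method with constant parameters, one function suffices.
\begin{definition}[Stationary linear method]\label{def:stationary}
A stationary linear method is a recursion
\[
    y_k=\sum_{j=1}^d\big(\beta_jy_{k-j}-\alpha_j\nabla f(y_{k-j})\big)\qquad(k\ge d),
\]
where $d\in\N$, the coefficients are real, $\sum_j\beta_j=1$, and $y_0,\ldots,y_{d-1}$ are arbitrary.
\end{definition}
The queries of the heavy ball method, Nesterov's method, and the methods of \cite{tmm,c2m} satisfy such recursions.
So do those of Definition \ref{def:algorithm}, for which
\[
    ry_k=\rho(2+\sigma)y_{k-1}-\rho^2y_{k-2}-3\rho\nabla f(y_{k-1})+\rho^2\nabla f(y_{k-2}).
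\]
In the proof of Theorem \ref{thm:main} the initialization served only to bound $W_0$, so the factor $\rho$ holds from arbitrary initial points.

We need two lemmas, which are proved in the appendix.
Call $H$ \emph{admissible} if it is holomorphic near the closed unit disk, has real Taylor coefficients, takes no value in $(-\infty,0]$ on that disk, and satisfies $H(0)=1$.
A \emph{multiplier} is a function $M(z)=1-\sum_{j\in\Z\setminus\{0\}}m_jz^j$ on the unit circle with $m_j\ge0$ and $\sum_jm_j\le1$.
The first lemma is a form of the known duality between cycles and Zames--Falb multipliers \cite{zch}; see also \cite{gtd,pokutta,pvt}.

\begin{lemma}[A cycle or a multiplier]\label{lemma:alternative}
Let $H$ be admissible.
Suppose that no multiplier satisfies $\re(HM)\ge0$ on the whole unit circle.
Then there are $N\ge2$ and a probability vector $(\pi_z)$ on the $N$th roots of unity such that the numbers $\Gamma_j:=-\sum_z\pi_z\re(H(z)z^j)$ satisfy $\Gamma_0\ge0$ and $\Gamma_j\le\Gamma_0$ for all $j\in\Z$.
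\end{lemma}
\begin{lemma}[The multiplier $1-z$ is extremal]\label{lemma:phase}
Let $H$ be admissible and let $M$ be a multiplier with $\re(HM)\ge0$ on the unit circle.
Then $H(\tau)\le(1+\tau)/(1-\tau)^2$ for all $\tau\in(0,1)$.
\end{lemma}

\begin{theorem}[The lower bound on a fixed function]\label{thm:stationary}
For every stationary linear method and every $\tau\in(0,\rho)$, there is a centered, piecewise quadratic, $\sigma$-strongly convex, $1$-smooth $f$ on some $\RR^n$, with $\cA_f=0$, on which the method has a trajectory satisfying $\norm{y_k}\ge\tau^k\norm{y_0}>0$ for all $k\in\Z_+$.
\end{theorem}
\begin{proof}
Let $\chi_\lambda(w):=1-\sum_j(\beta_j-\lambda\alpha_j)w^j$.
Suppose first that $\chi_\lambda(w)=0$ for some $\lambda\in[\sigma,1]$ and $|w|\le1/\tau$.
Then $y_k=w^{-k}$ is a trajectory for $f=\frac\lambda2|\cdot|^2$ on $\CC\cong\RR^2$, and we are done.

Otherwise define $H(z):=\chi_1(z/\tau)/\chi_\sigma(z/\tau)$.
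For $t\ge0$, the polynomial $\chi_1+t\chi_\sigma$ is a positive multiple of some $\chi_\lambda$ with $\lambda\in[\sigma,1]$.
Hence $H$ is admissible.
Since $\chi_\lambda(1)=\lambda\sum_j\alpha_j\ne0$ for these $\lambda$,
\[
    H(\tau)=\frac1\sigma=\frac{1+\rho}{(1-\rho)^2}>\frac{1+\tau}{(1-\tau)^2}.
\]
By Lemma \ref{lemma:phase} the hypothesis of Lemma \ref{lemma:alternative} holds.
With the resulting $N$ and $\pi$, define $N$-periodic sequences in $\CC^N\cong\RR^{2N}$ by
\[
    \hat v_k:=\big(\sqrt{\pi_z}\,z^{-k}\big)_z,\qquad
    \hat u_k:=\big(-\sqrt{\pi_z}\,H(z)z^{-k}\big)_z.
\]
They satisfy $\ip{\hat v_i}{\hat u_k}=\Gamma_{i-k}$.
If $\Gamma_0>0$, let $\varphi(u):=[\max_i\ip{\hat v_i}u]_+^2/(2\Gamma_0)$.
If $\Gamma_0=0$, let $\varphi$ be the indicator of the cone $\{u:\max_i\ip{\hat v_i}u\le0\}$.
In both cases $\hat v_k\in\partial\varphi(\hat u_k)$, and $\varphi$ is positively homogeneous of degree two.

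Put $f:=\frac\sigma2\norm\cdot^2+r\env\varphi$.
It is homogeneous of degree two, so $\cA_f=0$.
It is piecewise quadratic because $\prox_\varphi$ is piecewise linear.
Let $u_k:=\tau^k\hat u_k$, $v_k:=\tau^k\hat v_k$, and $y_k:=u_k+v_k$.
Homogeneity gives $v_k\in\partial\varphi(u_k)$, so Fact \ref{fact:moreau} yields $\nabla f(y_k)=\sigma u_k+v_k$.

In terms of the delay operator $S$, the recursion of the method is therefore $\chi_\sigma(S)u+\chi_1(S)v=0$.
On the coordinate indexed by $z$, the operator $S$ multiplies by $z/\tau$, so this equation holds by the definition of $H$.
Finally $\norm{y_k}=\tau^k\norm{y_0}$, and $y_0\ne0$ because $\nabla\env\varphi(y_0)=v_0\ne0$.
\end{proof}

\section{Conclusion and Future Works}\label{sec:conclusion}
The barrier $1-\sqrt\sigma$ is caused by functions that depart from quadratic scaling at unboundedly many scales.
A bound on the Bregman asymmetry excludes them, and the optimal factor then becomes the root of $(1-\rho)^2=\sigma(1+\rho)$.
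Every definable family has such a bound.
At high accuracy and small $\sigma$, the resulting method saves a factor $\sqrt2$ in iterations over the triple momentum method, for an arbitrary convex term $g$.

Two questions remain open.
First, the constant in Theorem \ref{thm:main}(ii) can be very large when $\sigma$ is small, and we do not know its correct order.
Second, in a fixed dimension our lower bound covers only stationary linear methods.
We do not know the best factor for time-varying momentum on a single definable family.

\appendix
\section{Auxiliary Results for the Proof of Theorem \ref{thm:stationary}}
\subsection{Proof of Lemma \ref{lemma:alternative}}
We argue by contraposition.
Let $I_N$ be the set of nonzero integers in $(-N/2,N/2]$.
The required conditions on $\pi$ are
\[
    \sum_z\pi_z\re H(z)\le0,\qquad\sum_z\pi_z\re\big(H(z)(1-z^j)\big)\le0\quad(j\in I_N).
\]
Suppose that they are infeasible for every $N\ge2$.
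By the minimax theorem for matrix games, a convex combination of the functions $\re H$ and $\re(H(z)(1-z^j))$ is positive at every $N$th root of unity.
This combination equals $\re(HM_N)$ for a multiplier $M_N=1-\sum_{j\in I_N}m_j^Nz^j$.
Along a subsequence, $m_j^N\to m_j$ for every $j$, and the limits define a multiplier $M$.

Let $P$ be a trigonometric polynomial that is nonnegative on the circle, and write $PH=\sum_lc_lz^l$, where $\sum_l|c_l|<\infty$.
For $|j|\le N/2$, the average of $PHz^j$ over the $N$th roots of unity differs from $c_{-j}$ by at most $\sum_{|l|\ge N/2}|c_l|$.
Averaging the inequality $P\re(HM_N)\ge0$ over these roots gives
\[
    \re\Big(c_0-\sum_jm_j^Nc_{-j}\Big)\ge-2\sum_{|l|\ge N/2}|c_l|.
\]
Since $c_l\to0$ as $|l|\to\infty$ and $\sum_jm_j^N\le1$, we may pass to the limit.
The integral of $P\re(HM)$ over the circle is therefore nonnegative.
The function $\re(HM)$ is continuous, so taking translates of Fej\'er kernels for $P$ yields $\re(HM)\ge0$ everywhere.
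\qed

\subsection{Proof of Lemma \ref{lemma:phase}}
We use the following identity from fluctuation theory.
\begin{fact}[{The Spitzer--Baxter identity \cite[Section XVIII.3]{feller}}]\label{fact:spitzer}
Let $(S_i)$ be a random walk on $\Z$ with $S_0=0$, and let $T:=\inf\{i:S_i>0\}$.
For $s,\tau\in(0,1)$,
\[
    \sum_{i\ge1}\frac{s^i}i\,\mathbb E\big[\tau^{S_i};S_i>0\big]
    =-\log\Big(1-\mathbb E\big[s^T\tau^{S_T};T<\infty\big]\Big).
\]
\end{fact}
For a bounded function $G$ on $[0,\pi]$ define
\[
    I(G):=\frac1\pi\int_0^\pi G(\theta)\,\frac{2\tau\sin\theta}{1-2\tau\cos\theta+\tau^2}\,d\theta.
\]
The kernel is nonnegative and equals $2\sum_{j\ge1}\tau^j\sin j\theta$.
Hence $I$ is monotone, $I(\sin j\theta)=\tau^j$ for $j\in\N$, and $I(\pi/2)=\log\frac{1+\tau}{1-\tau}$.
We evaluate $H$ and $M$ at the point $z$ of the unit circle with argument $\theta$.
The principal logarithm of $H$ is holomorphic near the closed disk, has real coefficients, and vanishes at $0$.
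Therefore $\log H(\tau)=I(\Arg H)$.

Outside a finite set we have $\re M>0$, so $|\Arg H+\Arg M|<3\pi/2$ there.
The hypothesis $\re(HM)\ge0$ then forces $\Arg H\le\frac\pi2-\Arg M$.
Consequently
\begin{align}\label{eqn:bode}
    \log H(\tau)\le\log\frac{1+\tau}{1-\tau}+I(-\Arg M).
\end{align}

It remains to prove that $I(-\Arg M)\le-\log(1-\tau)$.
This is clear if $\bar m:=\sum_jm_j$ is zero.
Otherwise let $(S_i)$ have step distribution $(m_j/\bar m)$, and put $M_s:=1-s\,\mathbb E[z^{S_1}]$ for $0<s<\bar m$.
Expanding the logarithm gives the absolutely convergent series
\[
    -\log M_s=\sum_{j\in\Z}\kappa_jz^j,\qquad\kappa_j:=\sum_{i\ge1}\frac{s^i}i\,\mathbb P(S_i=j)\ge0.
\]
Taking imaginary parts, we obtain
\[
    I(-\Arg M_s)=\sum_{j\ge1}(\kappa_j-\kappa_{-j})\tau^j
    \le\sum_{j\ge1}\kappa_j\tau^j
    \underset{(1)}\le-\log(1-\tau).
\]
At (1) we used Fact \ref{fact:spitzer} and $S_T\ge1$.
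Letting $s\uparrow\bar m$ and using bounded convergence gives the same bound for $M$.
Substituting it into \eqref{eqn:bode} completes the proof.
\qed

\end{document}
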